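# Edgeworth expansions for the Hill estimator in heteroscedastic time series with an application to second-order accurate confidence bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of the normal approximation to the Hill estimator is determined for serially dependent observations with heteroscedastic extremes. The scedasis may be any array bounded away from zero and infinity. The standardized series is assumed to be stationary, strongly mixing faster than any polynomial, and regularly varying at a polynomial rate. A positive fraction of the exceedances must be isolated, and the number $k$ of order statistics must lie in a polynomial range below $n^{2/3}$. Under these and the usual second order conditions, a one-term Edgeworth expansion with explicit coefficients is proven. If the bias of the estimator is $o(1/k)$, the distance to normality is of exact order $k^{-1/2}$, and clustering always increases it by more than the inflation of the variance suggests. Under the same bias condition, one-sided confidence bounds with coverage error $o(k^{-1/2})$ are obtained for the extreme value index and, for a negative second order parameter, for extreme quantiles of the time-averaged distribution.

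**Keywords** Edgeworth expansion · Extreme value index · Extreme quantiles · Non-stationary extremes · Regularly varying time series

**AMS 2000 Subject Classifications** 62G32 · 62M10 · 62E20

## 1 Introduction

Estimators of a heavy tail rest on a small number $k$ of upper order statistics, and confidence statements are usually read off from a normal limit. In data recorded over time, large values arrive in clusters and with changing frequency, so that the amount of independent information is smaller still. It then matters how far the estimator is from being normal.

Asymptotic normality of the estimator $\hat\gamma$ of Hill (1975) is known for stationary time series (Hsing 1991; Drees 2000), for independent heterogeneous data (Einmahl et al. 2016; Einmahl and He 2023) and, in a localized form, for locally stationary series (Li and Peng 2026). Jennessen and Bücher (2024) proved it in the heteroscedastic time series model of Bücher and Jennessen (2024), for a Hölder continuous scedasis function. Their simulations indicate that the approximation deteriorates as the serial dependence grows. To our knowledge, its exact rate has not been determined for series with clustered extremes, even under stationarity. The existing Edgeworth expansions for $\hat\gamma$ (Cheng and Pan 1998; Cheng and Peng 2001; Haeusler and Segers 2007) concern i.i.d. data, where Rényi's representation essentially reduces the estimator to a gamma variable.

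The present paper supplies the expansion for heteroscedastic time series. The assumptions on the dependence are stronger than those needed for the central limit theorem: fast mixing, a polynomial rate in the regular variation, and the occurrence of isolated exceedances. On the other hand, no continuity of the scedasis is required. For a polynomial range of $k$ and negligible bias, the result reads
$$
\mathbb P\Big(\frac{\sqrt k(\hat\gamma-\gamma)}{\gamma\sigma}\le x\Big)=\Phi(x)+\frac{\varphi(x)}{\sqrt k}\Big\{\frac{\sigma^2-1}{2\sigma}+\frac{2\tau+3\Delta}{6\sigma^3}(1-x^2)\Big\}+o(k^{-1/2}),
$$
where $\sigma^2,\tau,\Delta$ are moments of the cluster around a typical exceedance. We show that $2\tau+3\Delta\ge2\sigma^4$ always holds, which explains the deterioration seen in the simulations. A studentized version leads to second-order accurate confidence bounds.

Expansions for sums of weakly dependent variables (Götze and Hipp 1983; Jirak et al. 2021) do not apply directly, for two reasons. First, the summands vanish with probability tending to one, and they need not have joint densities. Second, the threshold is an order statistic, so that linearization leaves a Bahadur–Kiefer remainder of order $k^{-1/4}$, larger than the term to be identified. We therefore keep the threshold exact and express it through exceedance counts, as is classical for sample quantiles (see Lahiri and Sun 2009 for dependent data). The joint characteristic function of sums and counts is controlled by a telescoping device in the manner of Tikhomirov (1980). Because exceedances are rare, this device works up to any fixed frequency, and no Cramér condition is needed.

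Section 2 contains the assumptions and examples. A general expansion is stated in Section 3. It is applied to the Hill estimator in Section 4 and to confidence bounds in Section 5. The proofs are collected in Section 6.

Limits refer to $n\to\infty$. The standard normal c.d.f. and density are $\Phi$ and $\varphi$, and $\log_+x=\max(\log x,0)$.

## 2 Model assumptions

For sample size $n$, the observations $X_1,\dots,X_n$ have continuous c.d.f.s $F_{n,1},\dots,F_{n,n}$ with
$$
\lim_{x\to\infty}\frac{1-F_{n,i}(x)}{1-F(x)}=c_{n,i}.
$$
Here $F$ is a continuous c.d.f. with infinite right endpoint, strictly increasing on its support. The standard Pareto variables $Z_i=1/\{1-F_{n,i}(X_i)\}$ form a stretch of a strictly stationary series whose law does not depend on $n$.

This series is assumed to be regularly varying (Basrak and Segers 2009): given $Z_0>u$, the finite-dimensional laws of $(Z_h/u)_{h\in\mathbb Z}$ converge to those of a tail process $(Y_h)$ as $u\to\infty$. Then $Y_h=Y_0\Theta_h$, with $Y_0$ standard Pareto and independent of $(\Theta_h)$, and
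$$
d_h(x,y):=\lim_{u\to\infty}u\,\mathbb P(Z_0>u/x,\ Z_h>u/y)=\mathbb E\min(x,y\Theta_h),\qquad d_h:=d_h(1,1).
$$

Let $\bar c_n=n^{-1}\sum_ic_{n,i}$ and $c_i=c_{n,i}/\bar c_n$, with $c_i=0$ for $i\notin\{1,\dots,n\}$. Draw an index $\mathcal I$, independent of $(Y_h)$, with $\mathbb P(\mathcal I=i)=c_i/n$. The cluster around a typical exceedance, its size and its total log-excess are
$$
\mathcal Y_h=Y_h\,c_{\mathcal I+h}/c_{\mathcal I},\qquad \mathcal N=\sum_{h\in\mathbb Z}\mathbf 1(\mathcal Y_h>1),\qquad \mathcal H=\sum_{h\in\mathbb Z}\log_+\mathcal Y_h .
$$
Suppressing the dependence on $n$, put
$$
\sigma^2=\mathbb E\mathcal N,\qquad \tau=\mathbb E\mathcal N^2,\qquad \beta=\mathbb E\mathcal H,\qquad \Delta=\operatorname{Cov}(\mathcal N,\mathcal H-\mathcal N).
$$

The following conditions involve a constant $K\ge1$.

**(C1) Scedasis.** $1/K\le c_{n,i}\le K$ for all $n,i$, and $\bar c_n\to1$.

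**(C2) Rate of regular variation.** There is $\eta\in(0,1]$ such that, for all $h\ge1$, $u\ge1$ and $x,y\in(0,1]$,
$$
|u\,\mathbb P(Z_0>u/x,\ Z_h>u/y)-d_h(x,y)|\le Kh^Ku^{-\eta}.
$$

**(C3) Mixing.** The strong mixing coefficients of $(Z_i)$ satisfy $\alpha(h)=O(h^{-q})$ for every $q>0$.

**(C4) Isolated exceedances.** $\liminf_n\mathbb P(\mathcal N=1)>0$.

**(C5) Intermediate sequence.** $n^a\le k\le n^{a'}$ for some $0<a\le a'<2\eta/(1+2\eta)$.

A sequence is called *negligible* if it is $O(n^{-q})$ for every $q$. By (C3), there are integers $r\to\infty$ with $r=n^{o(1)}$ and $\alpha(r)$ negligible. We fix such a sequence; under geometric mixing, $r=\lceil\log^2n\rceil$ will do. By Lemma 6.2 below, all moments of $\mathcal N$ and $\mathcal H$ are bounded in $n$.

For a shift-invariant functional $\mathcal F$ of $(\mathcal Y_h)$, write $\nu(\mathcal F)=\mathbb E(\mathcal F/\mathcal N)$. This is the analogue of the cluster measure in Kulik and Soulier (2020). If $\mathfrak m$ is the limit of $u\,\mathbb P((c_jZ_j/u)_{j\le n}\in\cdot)$ as $u\to\infty$, the law of $(\mathcal Y_h)$ is the image of $n^{-1}\sum_i\mathbf 1(z_i>1)\,\mathfrak m(dz)$ under recentring at $i$. Hence $\nu(\mathcal F)=n^{-1}\int\mathcal F\,\mathbf 1(\max_jz_j>1)\,d\mathfrak m$. In particular, for $g$ vanishing on $[-\infty,0]$,
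$$
\nu(\mathcal S_g\mathcal F)=\mathbb E\{g(\log Y_0)\mathcal F\},\qquad\text{where }\mathcal S_g=\sum_hg(\log\mathcal Y_h).\tag{2.1}
$$

**Remark 2.1** Since a sum of minima is at most the minimum of the sums,
$$
1\le\sigma^2=\sum_h\frac1n\sum_{i=1}^nd_h(c_i,c_{i+h})\le\sum_hd_h .
$$
The right-hand side is the variance factor $\sigma^2(1,1)$ of Jennessen and Bücher (2024). In their model, $c_{n,i}=c(i/n)$ with $c$ Hölder continuous of order $1/2$. As $d_h(x,\cdot)$ is 1-Lipschitz and $\sum_{h>r}d_h$ is negligible, $\sigma^2=\sigma^2(1,1)+O(n^{-1/2+o(1)})$ in that case. By dominated convergence, $\tau,\beta,\Delta$ tend to their values for $\mathcal Y=Y$. The coefficients in Sections 4 and 5 may then be computed from the tail process alone.

Condition (C4) rules out systematic ties. By homogeneity of $\mathfrak m$ and Jensen's inequality, $\nu(\max_h\mathcal Y_h\le e^z)\ge(1-e^{-z})/\sigma^2$ for $z>0$. The clusters with $\mathcal N\ge2$ contribute at most $(1-e^{-z})\sum_{h\ne0}\mathbb P(|\log(\mathcal Y_h/Y_0)|\le z)$ to this quantity. Taking $z$ small shows that (C1)–(C3) imply (C4) if no $\Theta_h$, $h\neq0$, has an atom in $(0,\infty)$. For a continuous scedasis function, it suffices that none has an atom at $1$.

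**Example 2.2** Let $X_i=c_{n,i}W_i$, where $(W_i)$ is stationary and max-stable with unit Fréchet margins. The law of $(W_0,W_h)$ has the homogeneous Lipschitz exponent $x+y-d_h(x,y)$, which gives (C2) with $\eta=1$. Condition (C3) holds whenever $d_h$ decays faster than any polynomial, because $\alpha(h)$ is bounded by a multiple of $\sum_{j\ge h}jd_j$ (Dombry and Eyi-Minko 2012).

This includes finite moving maxima. They satisfy (C4) if the scedasis function is continuous and the largest coefficient is unique. It also includes the ARMAX process $W_i=\max\{\lambda W_{i-1},(1-\lambda)W_i'\}$, with $\lambda\in[0,1)$ and i.i.d. unit Fréchet $W'_i$. Here (C4) holds for every array satisfying (C1). Indeed, for $\lambda>0$ the indices $i$ that maximize $\lambda^{j/2}c_j$ over $j\ge i$ have bounded gaps. A cluster starting at such an index has $\mathcal Y_h\le\lambda^{1/2}Y_0$ for all $h\ne0$.

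## 3 An expansion for tail sums and the random threshold

Put $t=n/k$, $\varepsilon=k^{-1/2}$ and $\xi_i=\log(c_iZ_i/t)$. For $v\ge-1$ and large $n$, the count $N(v)=\sum_i\mathbf 1(\xi_i>v)$ has mean $ke^{-v}$. After centring and scaling, it is the tail empirical process on a logarithmic scale. Let $u_n$ be the $(k+1)$th largest of $\xi_1,\dots,\xi_n$, and let $Q=\sqrt k\,u_n$.

Let $\mathcal G$ consist of the functions that vanish on $[-\infty,0]$ and are infinitely differentiable on $(0,\infty)$, where each derivative, including the zeroth, is bounded by a polynomial. For $g_0,\dots,g_p\in\mathcal G$ and $p\ge0$, we call
$$
S=\sum_{i=1}^ng_0(\xi_i)\prod_{l=1}^p\ \sum_{1\le j\le n,\ |j-i|\le r}g_l(\xi_j)
$$
a *local sum*, and $\mathcal S=\mathcal S_{g_0}\cdots\mathcal S_{g_p}$ its *cluster version*. For $p=0$ we write $S_g=\sum_ig(\xi_i)$. A bar denotes standardization, $\bar S=\varepsilon(S-\mathbb ES)$.

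**Theorem 3.1** *Suppose that Conditions (C1)–(C5) hold. Let $g\in\mathcal G$ be continuous and not identically zero on any interval $(0,z)$. Let $S_1,\dots,S_m$ be local sums, and let $b$ and $q_{jl}$ be real numbers which may depend on $n$ but stay bounded. Put*
$$
T=\bar S_g+bQ+\varepsilon\sum_{j,l}q_{jl}\bar S_j\bar S_l,\qquad \mathcal T=\mathcal S_g+b\mathcal N,\qquad s^2=\nu(\mathcal T^2).
$$
*Then $s$ is bounded away from zero and, uniformly in $x\in\mathbb R$,*
$$
\mathbb P(T/s\le x)=\Phi(x)-\varepsilon\varphi(x)\Big\{\frac{\kappa_1}s+\frac{\kappa_3}{6s^3}(x^2-1)\Big\}+o(\varepsilon),
$$
*where, with $\chi=\mathbb E\mathcal S_{g'}-\mathbb E\mathcal S_g/2$,*
$$
\kappa_1=-\frac b2+\sum_{j,l}q_{jl}\,\nu(\mathcal S_j\mathcal S_l),\qquad
\kappa_3=\nu(\mathcal T^3)+6b\chi\,\mathbb E\mathcal T+6\sum_{j,l}q_{jl}\,\nu(\mathcal S_j\mathcal T)\,\nu(\mathcal S_l\mathcal T).
$$

The terms $-b/2$ and $6b\chi\,\mathbb E\mathcal T$ would be lost if $Q$ were replaced by its linear approximation $\bar N(0)$.

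## 4 Estimation of the extreme value index

Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics and $\hat\gamma=k^{-1}\sum_i\log_+(X_i/X_{n,n-k})$. Let $V$ be the left-continuous inverse of $1/(1-F)$. The second order conditions are those of Einmahl et al. (2016) and Jennessen and Bücher (2024).

**(C6) Second order conditions.** For a positive, eventually decreasing function $A$ tending to zero,
$$
\sup_n\max_{i\le n}\Big|\frac{1-F_{n,i}(x)}{1-F(x)}-c_{n,i}\Big|=O\Big(A\Big(\frac1{1-F(x)}\Big)\Big),\qquad x\to\infty .
$$
For some $\gamma>0$, $\rho\le0$ and a function $B$ of eventually constant sign tending to zero,
$$
\lim_{u\to\infty}\frac{V(ux)/V(u)-x^\gamma}{B(u)}=x^\gamma\,\frac{x^\rho-1}\rho,\qquad x>0 .
$$
Moreover, $A_n:=\sqrt kA(t/2)\to0$ and $B_n:=\sqrt kB(t)/\{\gamma(1-\rho)\}\to0$.

**Theorem 4.1** *Suppose that Conditions (C1)–(C6) hold. Then, uniformly in $x\in\mathbb R$,*
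$$
\mathbb P\Big(\frac{\sqrt k(\hat\gamma-\gamma)}{\gamma\sigma}\le x\Big)=\Phi(x)+\varphi(x)\Big\{\frac{P(x)}{\sqrt k}-\frac{B_n}\sigma\Big\}+o(k^{-1/2}+|B_n|)+O(A_n),\tag{4.1}
$$
*where*
$$
P(x)=\frac{\sigma^2-1}{2\sigma}+\frac{2\tau+3\Delta}{6\sigma^3}(1-x^2).
$$

Without clustering, $\mathcal N=1$ and $P(x)=(1-x^2)/3$, as for i.i.d. data. The theorem contains a central limit theorem that allows for jumps and seasonal patterns in the scedasis. By Remark 2.1, these can only reduce the asymptotic variance.

The bias terms in (4.1) are $o(k^{-1/2})$ if
$$
k\{A(t/2)+|B(t)|\}\to0.\tag{4.2}
$$

**Corollary 4.2** *Under (C1)–(C6) and (4.2),*
$$
\sqrt k\,\sup_x\Big|\mathbb P\Big(\frac{\sqrt k(\hat\gamma-\gamma)}{\gamma\sigma}\le x\Big)-\Phi(x)\Big|=\frac{P(0)}{\sqrt{2\pi}}+o(1).
$$
*Moreover, $2\tau+3\Delta\ge2\sigma^4$, so that $P(0)\ge\sigma/3+(\sigma^2-1)/(2\sigma)$.*

An i.i.d. sample with $k/\sigma^2$ upper order statistics gives the same variance, and the constant $\sigma/3$ in place of $P(0)$. Whenever extremes cluster, this effective sample size therefore overstates the accuracy of the normal approximation.

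**Example 4.3** Consider the ARMAX model with a Hölder continuous scedasis function, as simulated by Jennessen and Bücher (2024). Here (4.2) means $k^2=o(n)$. For $\lambda>0$, the numbers of exceedances of the tail process before and after time zero are independent, and each is at least $j$ with probability $\lambda^j$. The smallest log-excess is independent of both and has mean $1-\lambda|\log\lambda|/(1-\lambda)$. Hence $\mathbb E(\mathcal H-\mathcal N\mid\mathcal N)=|\log\lambda|\,\mathcal N(\mathcal N-\sigma^2)/2$, and
$$
\sigma^2=\frac{1+\lambda}{1-\lambda},\qquad\tau=\frac{1+4\lambda+\lambda^2}{(1-\lambda)^2},\qquad\Delta=\frac{2\lambda(1+\lambda)|\log\lambda|}{(1-\lambda)^3}.
$$

| $\lambda$ | $\sigma^2$ | $(2\tau+3\Delta)/\sigma^3$ | $P(0)$ | $9P(0)^2$ |
|---|---|---|---|---|
| 0 | 1 | 2 | 0.33 | 1 |
| 0.25 | 1.67 | 6.27 | 1.30 | 15.3 |
| 0.5 | 3 | 9.81 | 2.21 | 44.0 |

The last column is the factor by which $k$ must asymptotically grow to match the Kolmogorov distance of the independent case. For $\lambda=0.5$ it is 44, although the variance only triples.

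**Remark 4.4** Condition (C4) cannot be omitted. Let $X_i=\max(W'_i,W'_{i-1})$ and $k=o(n^{2/5})$. With probability $1-o(k^{-1/2})$, the relevant order statistics come in equal pairs, so $k\hat\gamma$ is the same for $k=2j$ and $k=2j+1$. The two standardized estimators then differ by a shift of order $k^{-1/2}$, and (4.1) cannot hold for both.

## 5 Confidence bounds

The cluster moments are estimated by averaging over the observed exceedances. Put
$$
N_i=\sum_{|j-i|\le r}\mathbf 1(X_j>X_{n,n-k}),\qquad H_i=\frac1{\hat\gamma}\sum_{|j-i|\le r}\log_+\frac{X_j}{X_{n,n-k}},
$$
and write $\langle y_i\rangle=k^{-1}\sum_iy_i\mathbf 1(X_i>X_{n,n-k})$. Define
$$
\hat\sigma^2=\langle N_i\rangle,\qquad\hat\tau=\langle N_i^2\rangle,\qquad\hat\beta=\langle H_i\rangle,\qquad\hat\Delta=\langle N_iH_i\rangle-\hat\tau-\hat\sigma^2(\hat\beta-\hat\sigma^2).
$$

We also consider the level $x_p$ that solves $n^{-1}\sum_i\{1-F_{n,i}(x_p)\}=p$, where $p=p_n$ and $D=k/(np)\to\infty$. The estimator of Weissman (1978) is $\hat x_p=X_{n,n-k}D^{\hat\gamma}$; see Drees (2003) for its first-order theory under dependence. With $w=1/\log D$, let
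$$
\hat s^2=(1-w)^2\hat\sigma^2+2w\hat\beta,\qquad
T_\gamma=\frac{\sqrt k(\hat\gamma-\gamma)}{\hat\gamma\hat\sigma},\qquad
T_p=\frac{\sqrt k\,w\log(\hat x_p/x_p)}{\hat\gamma\hat s}.
$$

**Theorem 5.1** *Suppose that Conditions (C1)–(C6) hold. For the statements on $T_p$ and $x_p$, suppose also that $\rho<0$ and $D\to\infty$.*

*(a) The c.d.f.s of $T_\gamma$ and $T_p$ admit the expansion (4.1), uniformly in $x$, with $P$ replaced by*
$$
P^*(x)=\frac{\sigma^2-1}{2\sigma}+\frac\Delta{2\sigma^3}+\frac\tau{3\sigma^3}(1-x^2)+\sigma x^2 .
$$

*(b) Assume (4.2), fix $z\in\mathbb R$ and put $\hat z=z-\hat P^*(z)/\sqrt k$, where $\hat P^*$ is computed from $\hat\sigma,\hat\tau,\hat\Delta$. Then both*
$$
\mathbb P\Big(\gamma\ge\hat\gamma-\frac{\hat\gamma\hat\sigma\hat z}{\sqrt k}\Big)\qquad\text{and}\qquad\mathbb P\big(x_p\ge\hat x_p\,D^{-\hat\gamma\hat s\hat z/\sqrt k}\big)
$$
*equal $\Phi(z)+o(k^{-1/2})$.*

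Part (b) is an empirical Cornish–Fisher correction in the sense of Hall (1992). Upper confidence bounds follow by taking complements. The scedasis need not be estimated.

## 6 Proofs

By (C5), $t\ge\sqrt k$, and there is $\delta_0\in(0,1/6]$ with $t^{-\eta}\le k^{-1/2-2\delta_0}$. Put $e_n=k^{-1/2-\delta_0}$ and $R=k^\delta$, where $\delta>0$ is small. We write $x\approx y$ if $x-y=O(R^Ce_n)$ for an exponent $C$ that does not depend on $\delta$. For random quantities, this is required outside an event of negligible probability. We take $\delta$ so small that $R^4\le k^{1/20}$ and $R^Ce_n\log n=o(\varepsilon)$ for all exponents that occur.

Replacing $\xi_i$ by $\min(\xi_i,\log^2n)$ changes all probabilities and moments below by negligible amounts. We do so throughout, so that the terms of a local sum are bounded by $n^{o(1)}$. Besides $N(v)$, we use
$$
H(v)=\sum_i(\xi_i-v)_+,\qquad M(v)=\sum_{|i-j|\le r}\mathbf 1(\xi_i>v,\ \xi_j>v),\qquad G(v)=\sum_{|i-j|\le r}\mathbf 1(\xi_i>v)(\xi_j-v)_+ .
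$$
The argument $v=0$ is omitted. Then $N,H,M,G$ are local sums with cluster versions $\mathcal N,\mathcal H,\mathcal N^2,\mathcal{NH}$.

Finally, let $\Theta^*=\sup_{h\ne0}\mathcal Y_h/Y_0$. Since $\mathbb P(\mathcal N=1)=\mathbb E(1-\Theta^*)_+$, Condition (C4) gives $z_0\in(0,1)$ such that, for large $n$,
$$
\mathbb P(\Theta^*\le e^{-3z_0})\ge2z_0.\tag{6.1}
$$

**Proof of Theorem 3.1** Let $\Sigma$ be the matrix of second moments of $(\mathcal S_g,\mathcal N)$ under $\nu$. By (6.1),
$$
x^\top\Sigma x\ge2z_0\int_0^{z_0}\{x_1g(z)+x_2\}^2e^{-z}\,dz,
$$
so $\Sigma$ is uniformly positive definite and $s$ is bounded away from zero.

Write $\bar{\mathbf S}=(\bar S_1,\dots,\bar S_m)$, and let $q$ be the quadratic form with coefficients $q_{jl}$. By Lemmas 6.1 and 6.3 below, $|\bar S_g|$, $|\bar{\mathbf S}|$ and $|Q|$ are less than $R$ outside an event of negligible probability. We will show that, for some $\kappa_j'=\kappa_j+o(1)$ and every fixed $\Omega>0$,
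$$
\mathbb Ee^{\mathrm i\omega T}\approx e^{-\omega^2s^2/2}\big[1+\varepsilon\{\mathrm i\omega\kappa_1'+(\mathrm i\omega)^3\kappa_3'/6\}\big]\qquad\text{for }|\omega|\le R^3,\tag{6.2}
$$
$$
\mathbb Ee^{\mathrm i\omega T}\text{ is negligible}\qquad\text{for }R^3\le|\omega|\le\Omega\sqrt k,\tag{6.3}
$$
both uniformly. For $|\omega|\le1/k$, the two sides of (6.2) differ by $O(R^2|\omega|)$, since $\mathbb E|T|=O(R^2)$. Esseen's smoothing inequality (Feller 1971, Section XVI.3) then bounds the error of the expansion by $o(\varepsilon)+O(\varepsilon/\Omega)$. As $\Omega$ is arbitrary, the theorem follows.

The threshold is handled by two exact identities. If $|Q|\le R$, then
$$
e^{\mathrm i\omega bQ}=e^{-\mathrm i\omega bR}+\mathrm i\omega b\int_{-R}^Re^{\mathrm i\omega by}\,\mathbf 1(Q>y)\,dy.\tag{6.4}
$$
Moreover,
$$
\mathbf 1(Q>y)=\mathbf 1\{N(\varepsilon y)>k\}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\theta N(\varepsilon y)}\sum_{j=k+1}^ne^{-\mathrm i\theta j}\,d\theta,\tag{6.5}
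$$
where the Dirichlet kernel has $L^1$-norm $O(\log n)$.

*Step 1: proof of (6.3).* Multiply $e^{\mathrm i\omega\varepsilon q(\mathbf x)}$ by a fixed smooth, compactly supported function of $\mathbf x/R$ that equals one for $|\mathbf x|\le R$. The derivatives of order $j$ of the product are $O(R^j)$. Its Fourier transform is therefore $O(R^m)$, with negligible integral outside the ball of radius $R^2$.

Insert the Fourier representation of this product, together with (6.4) and (6.5), into $\mathbb Ee^{\mathrm i\omega T}$. Up to a negligible error, the result is an integral of terms
$$
\mathbb E\exp\mathrm i\Big\{\varepsilon\omega S_g+\theta N(\varepsilon y)+\sum_j\theta_j'S_j\Big\},\qquad|\theta|\le\pi,\quad|y|\le R,\quad|\theta'|\le\varepsilon R^2,
$$
against a complex measure whose total variation is bounded by a power of $n$. These terms are uniformly negligible by Lemma 6.4.

*Step 2: the part $\bar S_g+bQ$.* Let $|\omega|\le R^3$, $|y|\le R$ and $v=\varepsilon y$. The variable $\bar N_y=e^{v/2}\bar N(v)$ lives on a lattice of span $\varepsilon'=\varepsilon e^{v/2}$. The event $Q>y$ occurs exactly when $\bar N_y$ exceeds the lattice midpoint
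$$
\varepsilon'(k+\tfrac12-ke^{-v})\approx y+\varepsilon/2.\tag{6.6}
$$

By Lemma 6.2(c), the covariance matrix of $(\bar S_g,\bar N_y)$ is, up to $\approx$, the matrix $\Sigma$ with $v\chi$ added to the off-diagonal entries. By Lemma 6.1(a), its third cumulants are, up to $\approx$, those of $(\bar S_g,\bar N)$. Let $\psi_0$ be the centred normal density with covariance $\Sigma$. Let $\psi_1$ be the function with Fourier transform
$$
\hat\psi_0(\omega,\omega')\{1+\mathrm i^3\operatorname{cum}_3(\omega\bar S_g+\omega'\bar N)/6\}.
$$
By Lemma 6.1(b), the characteristic function of $(\bar S_g,\bar N_y)$ at $(\omega,\omega')$ agrees, up to $\approx$, with the Fourier transform of $\psi_1+v\chi\,\partial_1\partial_2\psi_0$ when $|\omega'|\le R^3$. For $R^3\le|\omega'|\le\pi/\varepsilon'$ both are negligible, the former by Lemma 6.4.

Put $\tilde\psi_j(y)=\int e^{\mathrm i\omega x}\psi_j(x,y)\,dx$. By (6.5) and Fourier inversion, $\mathbb E\{e^{\mathrm i\omega\bar S_g}\mathbf 1(Q>y)\}$ is, up to $\approx$, equal to $\varepsilon'$ times the sum of $\tilde\psi_1-\mathrm i\omega v\chi\tilde\psi_0'$ over the lattice points above (6.6). The midpoint rule replaces this sum by an integral, with error $O(\varepsilon^2)$. Thus
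$$
\mathbb E\{e^{\mathrm i\omega\bar S_g}\mathbf 1(Q>y)\}\approx\int_y^\infty\tilde\psi_1(z)\,dz+\varepsilon\big(\mathrm i\omega\chi y-\tfrac12\big)\tilde\psi_0(y).
$$
We insert this into (6.4) and integrate the first term by parts. The second is evaluated by
$$
\int e^{\mathrm i\omega by}\tilde\psi_0(y)\,dy=e^{-\omega^2s^2/2},\qquad\int ye^{\mathrm i\omega by}\tilde\psi_0(y)\,dy=\mathrm i\omega\,\mathbb E\mathcal T\,e^{-\omega^2s^2/2},
$$
where $\nu(\mathcal{NT})=\mathbb E\mathcal T$ was used. The result is
$$
\mathbb Ee^{\mathrm i\omega(\bar S_g+bQ)}\approx e^{-\omega^2s^2/2}\Big[1-\varepsilon\,\mathrm i\omega\frac b2+\frac{(\mathrm i\omega)^3}6\big\{\operatorname{cum}_3(\bar S_g+b\bar N)+6\varepsilon b\chi\,\mathbb E\mathcal T\big\}\Big].\tag{6.7}
$$

*Step 3: the quadratic part.* Put $T_0=\bar S_g+b\bar N$. Since $\varepsilon(Q-\bar N)\approx0$ by Lemma 6.3,
$$
\mathbb Ee^{\mathrm i\omega T}\approx\mathbb Ee^{\mathrm i\omega(\bar S_g+bQ)}+\mathrm i\omega\varepsilon\,\mathbb E\{q(\bar{\mathbf S})e^{\mathrm i\omega T_0}\},\qquad|\omega|\le R^3 .
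$$
Consider the characteristic function of $(T_0,\bar{\mathbf S})$ at $(\omega,\mathbf z)$, minus that of the normal law with the same covariance. By Lemma 6.1, this difference is $O(\varepsilon R^C)$ for $|\mathbf z|\le1$, and its third derivatives in $\mathbf z$ are $O(R)$. Finite differences with step $\varepsilon^{1/3}$ show that its second derivatives at $\mathbf z=0$ are $O(\varepsilon^{1/3}R^C)$. As $\varepsilon^{4/3}\le e_n$, the last expectation may be computed under the normal law:
$$
\varepsilon\,\mathbb E\{q(\bar{\mathbf S})e^{\mathrm i\omega T_0}\}\approx\varepsilon e^{-\omega^2s^2/2}\big\{\mathbb Eq(\bar{\mathbf S})+(\mathrm i\omega)^2q(\operatorname{Cov}(\bar{\mathbf S},T_0))\big\}.
$$
Together with (6.7), this gives (6.2). Lemma 6.2(b) shows that $\kappa_j'=\kappa_j+o(1)$. ∎

Call an array $(f_i)_{i\le n}$ *admissible* if $f_i$ is a function of $(\xi_j)_{|j-i|\le r}$ and $\max_i|f_i|\le n^{o(1)}$. The next lemma is uniform over arrays that obey common bounds.

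**Lemma 6.1** *Suppose that (C3) and (C5) hold.*

*(a) A joint cumulant of fixed order of sums of admissible arrays is bounded by $n^{o(1)}\sum_i\mathbb E|f_i|$ plus a negligible term, where $(f_i)$ is any one of the arrays. For every $p$,*
$$
\Big\|\sum_i(f_i-\mathbb Ef_i)\Big\|_p\le n^{o(1)}\Big(1+\sum_i\mathbb E|f_i|\Big)^{1/2}.
$$
*Outside an event of negligible probability, the centred sum obeys the same bound with $R^{1/2}$ in place of $n^{o(1)}$.*

*(b) Let $(f_i)$ be admissible with $\mathbb E|f_i|\le n^{o(1)}/t$, and let $U=\varepsilon\sum_i(f_i-\mathbb Ef_i)$. For $|\omega|\le k^{1/20}$,*
$$
\mathbb Ee^{\mathrm i\omega U}=e^{-\omega^2\operatorname{Var}(U)/2}\{1+(\mathrm i\omega)^3\operatorname{cum}_3(U)/6\}+O(k^{-2/3}).
$$

**Proof** (a) Expand the cumulant by multilinearity. If the ordered indices of a term have a gap exceeding $3r$, all moments factorize across the gap up to $n^{o(1)}\alpha(r)$, so the term is negligible. For each $i$, there are $n^{o(1)}$ other terms containing $f_i$, and each is bounded by $n^{o(1)}\mathbb E|f_i|$. The remaining claims follow from the moment–cumulant formula and Markov's inequality.

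(b) Divide $\{1,\dots,n\}$ into $\lceil k^{1/5}\rceil$ intervals of nearly equal length, separated by gaps of length $3r$. Let $U_j$ be the part of $U$ that belongs to the $j$th interval. Then $|\omega|\,\mathbb E|U-\sum_jU_j|\le n^{o(1)}k^{-1/4}/t\le n^{o(1)}k^{-3/4}$. By mixing, $\mathbb Ee^{\mathrm i\omega U}=\prod_j\mathbb Ee^{\mathrm i\omega U_j}+O(k^{-2/3})$.

By (a), $\|\omega U_j\|_p\le n^{o(1)}k^{-1/20}$ for every $p$. Hence $\sum_j\log\mathbb Ee^{\mathrm i\omega U_j}$ equals its Taylor polynomial of a sufficiently large fixed degree, up to $O(1/k)$. The terms of degree at least four contribute at most $n^{o(1)}k(\varepsilon\omega)^4\le n^{o(1)}k^{-4/5}$.

In degrees two and three, the sum of the cumulants of the $U_j$ may be replaced by the cumulant of $U$. Only index tuples near the gaps are affected, at a cost of $n^{o(1)}(\varepsilon\omega)^2k^{1/5}/t$. Finally, the square of the cubic term is at most $n^{o(1)}k^{-7/10}$. Exponentiating gives the claim. ∎

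**Lemma 6.2** *Suppose that (C1)–(C3) and (C5) hold.*

*(a) The sequence $d_h$ decays faster than any polynomial, and $\sum_{h>r}d_h$ is negligible. For $g\in\mathcal G$, each moment of $\mathcal S_g$ is bounded in $n$.*

*(b) For local sums, $k^{-1}\operatorname{cum}(S_1,\dots,S_p)=\nu(\mathcal S_1\cdots\mathcal S_p)+o(1)$, for every $p\ge1$.*

*(c) For continuous $g\in\mathcal G$, uniformly in $|v|\le2\varepsilon R$,*
$$
\operatorname{Var}\bar S_g\approx\nu(\mathcal S_g^2),\qquad\operatorname{Cov}(\bar S_g,\bar N(v))\approx e^{-v}(\mathbb E\mathcal S_g+v\,\mathbb E\mathcal S_{g'}),
$$
$$
\operatorname{Var}\bar N(v)\approx\mathbb EM(v)/k\approx e^{-v}\sigma^2,\qquad\mathbb EG(v)/k\approx e^{-v}\beta .
$$

**Proof** (a) By (C2), $d_h\le u^{-1}+u\alpha(h)+Kh^Ku^{-\eta}$ for all $u\ge1$. Take for $u$ a large power of $h$, or of $n$ when $r<h\le n$. This gives the first two claims. Further, $\mathcal Y_h\le K^2Y_h$, $\mathbb P(K^2Y_h>1)\le K^2d_h$ and $\mathbb P(Y_h>x)\le1/x$. Hence $\|g(\log\mathcal Y_h)\|_p=O(d_h^{1/(2p)})$, which is summable.

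For the other parts, note that (C1) and (C2) give, uniformly in $v,v'\ge-1$,
$$
t\,\mathbb P(\xi_i>v,\ \xi_{i+h}>v')=d_h(c_ie^{-v},c_{i+h}e^{-v'})+O(|h|^Kt^{-\eta}).\tag{6.8}
$$

(b) Expand the cumulant as in Lemma 6.1. Tuples of diameter exceeding $3pr$ are negligible. For the others, products of two or more expectations contribute $n^{1+o(1)}/t^2=o(k)$ in total. What remains is a sum of terms $\mathbb E\prod_lg_l(\xi_{i_l})$, with one factor for each function occurring in $S_1,\dots,S_p$, over tuples of diameter $O(r)$. Every tuple of diameter at most $r$ is included.

By Hölder's inequality and (6.8), a tuple of diameter $h$ contributes $O(t^{-1}(d_h+h^Kt^{-\eta})^{1/2})$. The number of such tuples is at most $n$ times a polynomial in $h$. Diameters exceeding a large constant therefore contribute an arbitrarily small multiple of $k$.

For fixed offsets $h_0=0,h_1,h_2,\dots$, regular variation gives
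$$
t\,\mathbb E\prod_lg_l(\xi_{i+h_l})=c_i\,\mathbb E\prod_lg_l\big(\log(Y_{h_l}c_{i+h_l}/c_i)\big)+o(1).
$$
This is uniform in $i$, because the $c_j$ range over a compact set, no $Y_h$ has an atom in $(0,\infty)$, and the products are uniformly integrable given $\xi_i>0$. Sum over $i$ and the offsets, and apply (2.1).

(c) Put
$$
\Gamma(v,v')=\sum_h\frac1n\sum_id_h(c_ie^{-v},c_{i+h}e^{-v'})=e^{-v}\sum_h\mathbb P(\log\mathcal Y_h>v'-v).
$$
By (6.8), mixing and (a), both $\operatorname{Cov}(\bar N(v),\bar N(v'))$ and $k^{-1}\sum_{|i-j|\le r}\mathbb P(\xi_i>v,\xi_j>v')$ equal $\Gamma(v,v')+O(n^{o(1)}t^{-\eta})$, uniformly in $v,v'\ge-1$. This proves the claims on $N(v)$ and $M(v)$.

For the others, integrate, using $S_g=\int_0^{\log^2n}g'(z)N(z)\,dz$. Since $\Gamma(v,v')=O(e^{-\max(v,v')/2})$, the integrals of $\Gamma$ may be extended to infinity. For $v\ge0$ we have $\Gamma(v,v')=\sum_h\mathbb P(\log Y_0>v,\log\mathcal Y_h>v')$, so (2.1) yields the variance of $\bar S_g$. The mean of $G(v)$ follows in the same way, as does
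$$
\operatorname{Cov}(\bar S_g,\bar N(v))\approx e^{-v}\sum_h\mathbb Eg(v+\log\mathcal Y_h).
$$
Now expand $g$ to first order in $v$. The kink at zero costs a multiple of
$$
|v|\sum_h\mathbb P(|\log\mathcal Y_h|\le|v|)=O\Big(|v|\sum_h\min(|v|,d_h)\Big)=O(|v|^{3/2}),
$$
and the remaining error is $O(v^2)$. ∎

**Lemma 6.3** *Suppose that (C1)–(C3) and (C5) hold. Outside an event of negligible probability, $|Q|<R$ and, uniformly in $|v|\le2\varepsilon R$,*
$$
\frac{N(v)}k\approx1-v+\varepsilon\bar N,\qquad\frac{M(v)}k\approx\sigma^2(1-v)+\varepsilon\bar M,\qquad\frac{G(v)}k\approx\beta(1-v)+\varepsilon\bar G .
$$
*Further, $u_n\approx\varepsilon\bar N$ and*
$$
\sqrt k\{H(u_n)/k-1\}\approx\bar H-Q-\varepsilon\bar N^2/2.\tag{6.9}
$$

**Proof** Lemma 6.1(a), applied to $N(\pm\varepsilon R/2)$, gives $|Q|<R$. The increments of $N$, $M$ and $G$ between $0$ and $v$ are sums of admissible terms of one sign. Their means are $O(\sqrt kR)$ by Lemma 6.2(c), so they deviate from their means by $O(k^{1/4}R)$. This holds simultaneously on a grid of mesh $1/k$, and monotonicity extends the three approximations to all $v$.

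As $N(u_n)\le k<N(u_n-)$, we obtain $u_n\approx\varepsilon\bar N$. Finally, insert the approximation of $N(v)$ into $H(u_n)=H-\int_0^{u_n}N(v)\,dv$ and use $\mathbb EH=k$. The left-hand side of (6.9) becomes $\bar H-Q+\varepsilon Q^2/2-\varepsilon\bar NQ$ up to $\approx$, and (6.9) follows. ∎

**Lemma 6.4** *Let the assumptions of Theorem 3.1 hold and fix $\Omega>0$. Then*
$$
\mathbb E\exp\mathrm i\Big\{\theta_1S_g+\theta_2N(v)+\sum_j\theta_j'S_j\Big\}
$$
*is negligible, uniformly in $|v|\le\varepsilon R$, in $\theta\in[-\Omega,\Omega]\times[-\pi,\pi]$ with $|\theta|\ge\varepsilon R$, and in $|\theta'|\le|\theta|/R$.*

**Proof** Write the expression in braces as $\sum_if_i$, where $f_i$ collects the $i$th terms of the sums, and put $f_I=\sum_{i\in I}f_i$. Then $|f_i|\le n^{o(1)}|\theta|$, and $f_i=0$ unless $\xi_i>\min(v,0)$. Let $\ell=\lceil\sqrt k\rceil$, so that $r=o(\ell)$ and $\ell=o(t)$. The letter $c$ denotes positive constants.

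*Step 1: short intervals.* Call $i$ *good* if $\mathbb P(\Theta^*\le e^{-3z_0}\mid\mathcal I=i)\ge z_0$. By (6.1) and (C1), at least $cn$ indices are good. Let $I$ be an interval of length at most $\ell$ that contains $n_I$ good indices. We claim that
$$
|\mathbb Ee^{\mathrm if_I}|\le1-c\,n_I|\theta|^2/t.\tag{6.10}
$$
Let $f_I'$ be an independent copy of $f_I$. Since $\mathbb P(f_I\ne0)=O(\ell/t)\to0$,
$$
1-|\mathbb Ee^{\mathrm if_I}|^2=\mathbb E\{1-\cos(f_I-f_I')\}\ge\tfrac12\,\mathbb E(1-\cos f_I).
$$
For $i\in I$, the events
$$
E_i=\{|v|<\xi_i<z_0,\ \ \xi_j<-z_0\text{ for }0<|j-i|\le\ell\}
$$
are disjoint. On $E_i$ we have $f_I=\theta_1g(\xi_i)+\theta_2+O(|\theta|/R)$, and hence
$$
1-\cos f_I=|\theta|^2\{\Lambda_\theta(\xi_i)+o(1)\},\qquad\Lambda_\theta(z)=\frac{1-\cos(\theta_1g(z)+\theta_2)}{|\theta|^2}.
$$
The functions $\Lambda_\theta$ are uniformly bounded and equicontinuous on $[0,z_0]$. Also, $\int_0^{z_0}\Lambda_\theta(z)e^{-z}dz\ge c$. Away from $\theta=0$, this follows by compactness, because $g$ is continuous and non-constant on $[0,z_0]$ and $|\theta_2|\le\pi$. Near $\theta=0$, it follows from the linear independence of $g$ and $1$.

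By (6.8) for lags up to $r$, and by mixing beyond, dropping the constraints with $|j-i|>h_0$ from $E_i$ changes $t\,\mathbb P(E_i)$ by $O(\sum_{h>h_0}d_h)+o(1)$. For fixed $h_0$, apply regular variation, again uniformly in the $c_j$. For good $i$, the independence of $Y_0$ and $(\Theta_h)$ then gives
$$
t\,\mathbb E\{\Lambda_\theta(\xi_i)\mathbf 1_{E_i}\}\ge c_iz_0\int_0^{z_0}\Lambda_\theta(z)e^{-z}\,dz-o(1).
$$
Summing over the good $i\in I$ proves (6.10).

*Step 2: cutting the sample.* Put $\Pi_a=\exp(\mathrm i\sum_{i\ge a}f_i)$. Let $I=[a,a_0)$ be an interval of any length. Define $a_l=a_0+3rl$ and $\zeta_l=\exp(\mathrm if_{[a_{l-1},a_l)})-1$. Since $\Pi_{a_{l-1}}=(1+\zeta_l)\Pi_{a_l}$, we have, for every fixed $L$,
$$
\Pi_a=\sum_{l=1}^Le^{\mathrm if_I}\zeta_1\cdots\zeta_{l-1}\,\Pi_{a_l}+e^{\mathrm if_I}\zeta_1\cdots\zeta_L\,\Pi_{a_L}.
$$
The block $[a_{l-1},a_l)$ is absent from the $l$th summand, so its expectation factorizes up to $O(\alpha(r))$. For $l\ge2$, the first factor is bounded by a multiple of
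$$
\mathbb E|\zeta_1|\le n^{o(1)}|\theta|/t=o(|\theta|^2\ell/t),
$$
because $|\theta|\ell\ge R$. The last term vanishes unless every second block contains some $\xi_i>-1$. By mixing, this has probability $O(t^{-L/3})$. Therefore
$$
|\mathbb E\Pi_a|\le\big\{|\mathbb Ee^{\mathrm if_I}|+o(|\theta|^2\ell/t)\big\}\max_{l\le L}|\mathbb E\Pi_{a_l}|+O(t^{-L/3}).\tag{6.11}
$$

*Step 3: iteration.* Since at least $cn$ indices are good, we can select at least $cn/\ell$ intervals of length $\ell$, at mutual distance at least $\ell$, each containing at least $c\ell$ good indices. Start at $a=1$ and apply (6.11) repeatedly, taking for $a_0$ alternately the left and the right end of the next selected interval.

Between the selected intervals, use $|\mathbb Ee^{\mathrm if_I}|\le1$. On a selected interval, at most $3rL=o(\ell)$ indices have been skipped, so (6.10) applies with $n_I\ge c\ell$. Each pair of steps thus contributes a factor of at most $1-c|\theta|^2\ell/t$, and
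$$
|\mathbb E\Pi_1|\le\exp(-ck|\theta|^2)+O(nt^{-L/3}).
$$
As $k|\theta|^2\ge R^2$ and $L$ is arbitrary, this is negligible. ∎

**Proof of Theorem 4.1** By (6.9) and Lemma 6.5(a) below, outside an event of probability $O(1/k)$,
$$
\sqrt k(\hat\gamma/\gamma-1)=\bar H-Q-\varepsilon\bar N^2/2+B_n+o(\varepsilon+|B_n|)+O(A_n).\tag{6.12}
$$
The remainders have deterministic bounds. It therefore suffices to apply Theorem 3.1 with $g(z)=z_+$, $b=-1$ and the quadratic form $-\bar N^2/2$, and to shift the argument by $B_n/\sigma$.

To compute the coefficients, let $\mathcal H_v=\sum_h(\log\mathcal Y_h-v)_+$ for $v\ge0$. By (2.1) and the lack of memory of $\log Y_0$, we have $\nu(\mathcal H_v^p)=e^{-v}\nu(\mathcal H^p)$. Differentiating at zero gives
$$
\nu(\mathcal H^p)=p\,\nu(\mathcal H^{p-1}\mathcal N).\tag{6.13}
$$
For $\mathcal T=\mathcal H-\mathcal N$, it follows that $s^2=\nu(\mathcal N^2)=\sigma^2$ and $\nu(\mathcal T^3)=3\mathbb E(\mathcal{NH})-\tau$. Further, $\nu(\mathcal{NT})=\mathbb E\mathcal T=\beta-\sigma^2$ and $\chi=\sigma^2-\beta/2$. Hence $\kappa_1=(1-\sigma^2)/2$ and
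$$
\begin{aligned}
\kappa_3&=3\mathbb E(\mathcal{NH})-\tau-6(\sigma^2-\beta/2)(\beta-\sigma^2)-3(\beta-\sigma^2)^2\\
&=3\mathbb E(\mathcal{NH})-\tau-3\sigma^2(\beta-\sigma^2)=2\tau+3\Delta .
\end{aligned}\tag{6.14}
$$
These are the coefficients of $P$. ∎

**Proof of Corollary 4.2** Let $Y'$ be an independent standard Pareto variable and $\mathcal N'=\sum_h\mathbf 1(Y'\mathcal Y_h>1)\ge\mathcal N$. Weighting the exponential law of $\log Y_0$ by $\log Y_0$ gives the law of $\log(Y'Y_0)$. By (2.1),
$$
\beta=\mathbb E(\mathcal N\log Y_0)=\mathbb E\mathcal N',\qquad\mathbb E(\mathcal{NH})=\mathbb E(\mathcal N^2\log Y_0)=\mathbb E\mathcal N'^2 .
$$
Thus $\beta\ge\sigma^2$ and $\mathbb E(\mathcal{NH})\ge\max(\tau,\beta^2)$. By (6.14),
$$
2\tau+3\Delta\ge2\beta^2-3\sigma^2\beta+3\sigma^4=2\sigma^4+(2\beta-\sigma^2)(\beta-\sigma^2)\ge2\sigma^4 .
$$
Both coefficients in the definition of $P$ are therefore nonnegative, so $\varphi|P|$ is maximal at zero. Now apply (4.1). ∎

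**Proof of Theorem 5.1** (a) The statistic $T_\gamma$ is covered by setting $w=0$ in what follows. Put $b=w-1$. By (6.13),
$$
s^2=\nu\{(\mathcal H+b\mathcal N)^2\}=(1-w)^2\sigma^2+2w\beta .
$$
By Lemmas 6.3 and 6.5, outside an event of probability $O(1/k)$ and up to errors $O(R^C\{e_n+\varepsilon A_n+\varepsilon|B_n|\})$,
$$
\hat\gamma/\gamma=1+\varepsilon(\bar H-\bar N),\qquad\hat\sigma^2=\sigma^2+\varepsilon(\bar M-\sigma^2\bar N),\qquad\hat\beta=\beta+\varepsilon(\bar G-\beta\bar H).
$$
Together with (6.12) and Lemma 6.5(b), a Taylor expansion gives
$$
sT_p=\bar H+bQ+\varepsilon q+B_n+o(\varepsilon+|B_n|)+O(A_n),
$$
where
$$
q=-\frac{\bar N^2}2-(\bar H+b\bar N)\Big\{\bar H-\bar N+\frac{(1-w)^2(\bar M-\sigma^2\bar N)+2w(\bar G-\beta\bar H)}{2s^2}\Big\}.
$$
Theorem 3.1 applies. As $w\to0$, its coefficients may be evaluated at $w=0$, where $\nu(\mathcal T^2)=\sigma^2$ and $\nu\{(\mathcal N^2-\sigma^2\mathcal N)\mathcal T\}=\Delta$. Compared with the proof of Theorem 4.1, $\kappa_1$ changes by $-\sigma^2-\Delta/(2\sigma^2)$ and $\kappa_3$ changes by $-6\sigma^4-3\Delta$. Thus
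$$
\kappa_1=\frac{1-3\sigma^2}2-\frac\Delta{2\sigma^2},\qquad\kappa_3=2\tau-6\sigma^4,
$$
which gives $P^*$.

(b) By Lemma 6.5(c), the averages defining $\hat\tau$ and $\hat\Delta$ may be computed from the $\xi_i$ at the threshold $u_n$. By Lemma 6.3, moving the threshold to zero changes them by $O(\varepsilon R^C)$. They are then local sums divided by $k$, and Lemmas 6.1(a) and 6.2(b) show that they equal $\tau+o(1)$ and $\mathbb E(\mathcal{NH})+o(1)$.

Hence $|\hat P^*(z)-P^*(z)|$ is bounded by a deterministic null sequence, outside an event of probability $O(1/k)$. The two events in question are $T_\gamma\le\hat z$ and $T_p\le\hat z$. Part (a), evaluated at $z-\varepsilon P^*(z)\pm o(\varepsilon)$, gives $\Phi(z)+o(\varepsilon)$. ∎

**Lemma 6.5** *Suppose that (C1)–(C6) hold. Outside an event of probability $O(1/k)$, the following statements hold with deterministic bounds on the remainders.*

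*(a) $\sqrt k\,\hat\gamma/\gamma=\sqrt k\,H(u_n)/k+B_n+o(|B_n|)+O(A_n)$.*

*(b) If $\rho<0$ and $D\to\infty$, then*
$$
\sqrt k\,w\gamma^{-1}\log(\hat x_p/x_p)=\sqrt k(\hat\gamma/\gamma-1)+wQ+o(|B_n|)+O(A_n).
$$

*(c) Replace $\mathbf 1(X_j>X_{n,n-k})$ by $\mathbf 1(\xi_j>u_n)$, and $\gamma^{-1}\log_+(X_j/X_{n,n-k})$ by $(\xi_j-u_n)_+$. Then each of $\langle N_i\rangle$, $\langle N_i^2\rangle$, $\langle H_i\rangle\hat\gamma/\gamma$ and $\langle N_iH_i\rangle\hat\gamma/\gamma$ changes by $O(R^C\{e_n+\varepsilon A_n+\varepsilon|B_n|\})$.*

**Proof** We work on the event of Lemma 6.3, intersected with $\{\max_j\xi_j\le2\log k\}$. The latter fails with probability at most $1/k$. Lemma 6.1(a), applied to $k^{-1/4}e^{\xi_j/8}\mathbf 1(-1<\xi_j\le2\log k)$, allows us to assume also that
$$
\sum_je^{\xi_j/8}\,\mathbf 1(\xi_j>-1)=O(k).\tag{6.15}
$$

Define $\xi_j^*$ by $1/\{1-F(X_j)\}=t\bar c_ne^{\xi_j^*}$. By (C6) and monotonicity, $\xi_j^*=\xi_j+O(\varepsilon A_n)$ whenever either exceeds $-1/2$. Consequently, $X_{n,n-k}=V(t')$ with $t'=t\bar c_n\exp\{u_n+O(\varepsilon A_n)\}\sim t$.

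We use the uniform form of (C6) in de Haan and Ferreira (2006, Theorem B.2.18 and the proof of Theorem 3.2.5). It states that $|B|$ is regularly varying and that, for every $\delta'>0$, uniformly in $z\ge0$ as $u\to\infty$,
$$
\log\frac{V(ue^z)}{V(u)}=\gamma z+B(u)\big\{(1+o(1))g_\rho(z)+o(e^{(\rho+\delta')z})\big\},\qquad g_\rho(z)=\int_0^{z_+}e^{\rho y}\,dy.\tag{6.16}
$$
For $\xi_j>-1/2$, it follows that
$$
\log_+\frac{X_j}{X_{n,n-k}}=\gamma(\xi_j-u_n)_++B(t)\{g_\rho(\xi_j)+o(e^{\xi_j/8})\}+O(\varepsilon A_n).\tag{6.17}
$$
For all other $j$, both the left-hand side and $(\xi_j-u_n)_+$ vanish.

(a) By Lemma 6.1(a), $k^{-1}\sum_jg_\rho(\xi_j)=1/(1-\rho)+o(1)$ outside an event of negligible probability. Sum (6.17) and use (6.15).

(b) By (C6), $1/\{1-F(x_p)\}=t\bar c_nD\{1+O(\varepsilon A_n)\}$. For $\rho<0$, the braces in (6.16) are bounded if $\delta'<|\rho|$. Thus
$$
\log(x_p/X_{n,n-k})=\gamma(\log D-u_n)+O(\varepsilon A_n+|B(t)|).
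$$
Subtract this from $\hat\gamma\log D$, multiply by $\sqrt kw/\gamma$, and use $w\to0$.

(c) The sums are linear in the log-excesses, with coefficients bounded by $n^{o(1)}$. By (6.15) and (6.17), replacing the log-excesses costs $n^{o(1)}\varepsilon(A_n+|B_n|)$. The two indicators differ only if $\xi_j$ lies within $O(\varepsilon A_n)$ of $u_n$. By Lemma 6.3, there are $O(k\varepsilon A_n+kR^Ce_n)$ such indices, and each changes the averages by at most $n^{o(1)}/k$. ∎
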